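\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{Almost-Global Tracking with an Exceptional Set of Least Dimension for Fully Actuated Mechanical Systems on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close to global an almost-global tracking law can be for a fully actuated simple mechanical system on a closed connected $n$-manifold $M$. Let $\kappa$ be the least positive integer with $\pi_\kappa(M)\neq0$. Every locally Lipschitz feedback which makes a reference trajectory uniformly stable fails to track it from a set of initial states of Hausdorff dimension at least $2n-\kappa$. We construct one smooth feedback which attains this dimension for every smooth reference of bounded velocity, with exponential convergence from all other states. It needs neither a symmetry of $M$ nor a configuration error map. It uses a scalar clock, and its gains away from the reference grow with time. For any $\varepsilon>0$, a feedback which is periodic in the clock gives dimension at most $2n-\kappa+\varepsilon$. A time-invariant feedback gives at most $2n-1+\varepsilon$, which is optimal up to $\varepsilon$ when $M$ is not simply connected.
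\end{abstract}

\section{Introduction}
A fully actuated simple mechanical system (SMS) on a Riemannian manifold can be made to follow a reference trajectory from nearby initial states by proportional, derivative and feedforward control \cite{BM}. On a closed manifold, topology prevents even an equilibrium from being globally asymptotically stabilized by continuous time-invariant feedback \cite{BB}. One therefore asks for almost-global asymptotic tracking (AGAT), in which the exceptional set of initial states is nowhere dense or has measure zero. Such a set may still be large: it may disconnect the state space, or have full Hausdorff dimension. How small can it be made?

For an equilibrium, Koditschek \cite{K} obtained almost-global convergence from a navigation function and damping. Maithripala, Berg and Dayawansa \cite{MBD} reduced tracking on a Lie group to this result by using the group error. Nayak and Banavar \cite[Theorem 1]{NB} proposed such a reduction on a compact manifold $M$, with convergence from an open dense set. They assume a configuration error map $E:M\times M\to M$ compatible with a navigation function, and define the control by a linear equation whose coefficient is $\mathrm d_1E$. Welde and Kumar \cite{WK} pointed out that this equation need not have a solution, or a continuous one. They proved AGAT by smooth time-varying feedback on homogeneous Riemannian manifolds, from an open dense set of full measure. These tracking theorems do not address the least possible size of the exceptional set. For stabilization, the topology of the set that must be removed was studied by Baryshnikov and Shapiro \cite{BS} and by Baryshnikov \cite{B}.

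We remove the error map from the hypotheses of \cite[Theorem 1]{NB}, and replace its conclusion by a sharp dimension statement. Let $M$ be closed, connected and of dimension $n$, and let $\kappa$ be the degree of its first nonzero homotopy group. Among locally Lipschitz feedbacks which make the reference uniformly stable, the least Hausdorff dimension of the exceptional set in $TM$ is exactly
\[
2n-\kappa .
\]
A single smooth feedback with a scalar clock attains this value for all smooth references of bounded velocity. Its gains away from the reference grow with time. If the feedback is to be periodic in the clock, our bound increases by an arbitrarily small $\varepsilon$. Without a clock we obtain $2n-1+\varepsilon$ on every closed manifold, and $n+\varepsilon$ on the round sphere $S^n$.

For a constant reference, the number $2n-\kappa$ is what Koditschek's method gives if the navigation function has no critical points of index $1,\dots,\kappa-1$. Smale \cite{S} constructed such functions on simply connected manifolds of dimension at least six. There are two further difficulties here. With a moving reference the error dynamics is not autonomous, so the exceptional set is no longer a union of stable manifolds of equilibria. We treat this by arranging that every trajectory which is not captured undergoes very strong expansion in $\kappa$ directions, while contraction stays bounded. Also, a suitable Morse function is not known to exist in every dimension. We use the velocity coordinates to contract the low-dimensional skeleton of $M$ without self-intersection in $TM$, so that only homotopy information is needed.

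Several ingredients are known. Prescribing a first-order vector field through a second-order system is Koditschek's construction; see Kvalheim \cite{Kv} for its intrinsic form. Estimating dimension from singular values is the method of Douady and Oesterl\'e \cite{DO}, and volume expansion was used for almost-global stability by Rantzer \cite{R}. The time-invariant law smooths a family of potentials similar to the synergistic families of hybrid control \cite{MST}. The lower bound is a general position argument.

Section II fixes terminology. Section III introduces the error dynamics and estimates the dimension of its exceptional set. Section IV contains the main theorem, Section V treats time-invariant feedback, and Section VI gives examples.

\section{Preliminaries}
\subsection{SMS on a closed Riemannian manifold}
Throughout, $(M,\G)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$. We write $\nabla$ for its Riemannian connection, $D$ for covariant differentiation along a curve, $d$ for distance and $B(p,a)$ for an open ball. The fully actuated SMS is
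\begin{equation}\label{sms}
\nabla_{\dot q}\dot q=u,\qquad u\in T_qM .
\end{equation}
Known potential or external forces can be absorbed in $u$.

Multiplying $\G$ by a constant does not change \eqref{sms}, so we assume that the injectivity radius exceeds $6$. For $d(q,r)<6$, let $\log_qr=\exp_q^{-1}r$, and let $P:T_rM\to T_qM$ be parallel transport along the minimizing geodesic. Fix a smooth function $\chi:M\times M\to[0,1]$ which equals $1$ on $\{d\le1\}$ and is supported in $\{d<2\}$. Unless other arguments are shown, $\chi$ means $\chi(q,r)$. The expressions $\chi\log_qr$ and $\chi P$ are extended by zero.

\subsection{The exceptional set}
A \emph{reference} is a smooth curve $r:[0,\infty)\to M$ with bounded velocity. The tracking error is
\[
\E(t)=d(q,r)+|\dot q-\chi P\dot r| .
\]
For a given reference, all feedbacks $u(t,q,\dot q)$ are assumed continuous, and locally Lipschitz in the state, locally uniformly in $t$.

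\begin{definition}
The \emph{exceptional set} $\Lambda\subset TM$ is the complement of the set of states $(q(0),\dot q(0))$ whose solutions exist for all $t\ge0$ and satisfy $\E(t)\to0$. The reference is \emph{uniformly stable} if for each $\varepsilon>0$ there is $\eta>0$ such that, for any $t_1\ge0$, a solution with $\E(t_1)<\eta$ exists and satisfies $\E(t)<\varepsilon$ for all $t\ge t_1$.

A feedback \emph{tracks exponentially off $\Lambda$} if all solutions exist for all $t\ge0$, the reference is uniformly stable, $\Lambda$ is closed, and $\E(t)=O(e^{-t})$ along each solution starting outside $\Lambda$.
\end{definition}

We write $\dim$ for Hausdorff dimension. A closed subset of $TM$ of dimension less than $2n$ has an open dense complement of full measure. Dimension is preserved by diffeomorphisms, and the dimension of a countable union is the supremum of the dimensions. A set which can be covered by $N_J$ balls of radius $\varepsilon_J\to0$ has dimension at most $\liminf_J\log N_J/\log(1/\varepsilon_J)$.

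\begin{definition}
$\kappa$ is the least integer $k\ge1$ with $\pi_k(M)\ne0$.
\end{definition}
We have $\kappa\le n$. Indeed, if $M$ is simply connected, then it is orientable, so $H_n(M;\mathbb Z)\neq0$ and the Hurewicz theorem applies.

\section{Exceptional set of the error dynamics}
Given $\nu\in(0,1]$, define a rate and a clock by
\begin{equation}\label{clock}
\lambda=\nu^{-1}\sqrt{1+|\dot r|^2},\qquad \dot\theta=\lambda,\qquad\theta(0)=0 .
\end{equation}
A prime denotes $\mathrm d/\mathrm d\theta$. Every reference satisfies $|r'|\le\nu$.

Let $Z(\theta,q,r)$ and $b(\theta,q,w,r)$ be smooth maps with values in $T_qM$, where $w\in T_qM$. The desired velocity, the velocity error and the control are
\begin{equation}\label{law}
\begin{gathered}
\Xi=\lambda Z+\chi P\dot r,\qquad w=(\dot q-\Xi)/\lambda,\\
u=D_t\Xi+\dot\lambda\,w+\lambda^2(b-2w).
\end{gathered}
\end{equation}
Here $D_t\Xi$ and $\dot\lambda$ are expanded by the chain rule. Thus $u$ is a smooth function of $(\theta,q,\dot q,r,\dot r,D_t\dot r)$, and it does not involve $\theta$ if $Z$ and $b$ do not. At each time, $(q,\dot q)\mapsto(q,w)$ is a diffeomorphism of $TM$. Substitution in \eqref{sms} gives the error dynamics
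\begin{equation}\label{err}
q'=Z+\chi Pr'+w,\qquad D_\theta w=-2w+b .
\end{equation}

Put $\ell=d(q,r)+|w|$. For $d(q,r)<1$, the first variation formula gives $(d^2/2)'=-\langle\log_qr,\,q'-Pr'\rangle$. If $Z=\log_qr$, it follows that $d'\le-d+|w|$ in the sense of upper right derivatives. Hence
\begin{equation}\label{local}
\ell'\le-\ell\qquad\text{wherever }\ \ell<1,\quad Z=\log_qr,\quad b=0 .
\end{equation}

\begin{definition}\label{design}
Let $1\le k\le n$. A \emph{design of order $k$} consists of constants $\nu,\rho\in(0,1]$ and $L,T,C_0,c_0>0$, a map $b$, and maps $Z=Z_\delta$ defined for all small $\delta>0$. The maps are smooth and $T$-periodic in $\theta$, only $Z_\delta$ depends on $\delta$, and the following conditions hold.
\begin{enumerate}
\item[(A1)] $Z_\delta=\log_qr$ for $d(q,r)\le1$. Also, $b=0$ for $\ell<\rho$, and $|b|\le L$ everywhere.
\item[(A2)] $|Z_\delta|\le C_0$, and $\langle\nabla_\xi Z_\delta,\xi\rangle\ge-C_0|\xi|^2$ for all $\xi\in T_qM$, where the derivative is taken in $q$.
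\item[(A3)] Call $(\theta,q,r)$ \emph{expanding} if $\langle\nabla_\xi Z_\delta,\xi\rangle\ge(c_0/\delta)|\xi|^2$ on some $k$-dimensional subspace of $T_qM$. If $|r'|\le\nu$, then every solution of \eqref{err} with $|w(0)|\le L$ either has $\ell(T)<\rho$, or is expanding on a subset of $[0,T]$ of measure at least $1$.
\end{enumerate}
\end{definition}
By (A1) and \eqref{local}, the \emph{tube} $\{\ell<\rho\}$ is forward invariant.

\begin{lemma}\label{dimlemma}
For a design of order $k$ there is a constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] For all small $\delta$ and every reference, the feedback \eqref{law} tracks exponentially off $\Lambda$, and $\dim\Lambda\le2n-k+C\delta$.
\item[(ii)] Suppose that $Z_\delta$ is independent of $\delta$ for $\theta$ in a neighborhood of $0$. There is a sequence $\delta_j\to0$ such that, for every reference, the smooth feedback which uses $Z_{\delta_j}$ on $[jT,(j+1)T]$ tracks exponentially off $\Lambda$, and $\dim\Lambda\le2n-k$.
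\end{enumerate}
\end{lemma}

\begin{proof}
We treat both cases together, with $\delta_j=\delta$ in case (i). Put $m=2n-k$.

\emph{Step 1: convergence.} Since $b$ is bounded and $M$ is compact, solutions of \eqref{err} do not escape in finite time in either direction. Since $|w|'\le-2|w|+L$, every solution enters the compact set $\Omega=\{|w|\le L\}$ and stays there.

For $d(q,r)\le1$ we have $\dot q-P\dot r=\lambda(w+\log_qr)$. As $\lambda\ge1$, this gives $\ell\le2\E$ and $\E\le2\lambda\ell$. By \eqref{local}, if $\E(t_1)<\rho/2$, then
\[
\E(t)\le4(\sup\lambda)\,\E(t_1)\,e^{-(t-t_1)}\qquad(t\ge t_1).
\]
This proves uniform stability. The same inequalities show that a solution converges if and only if it enters the tube, and that then $\E(t)=O(e^{-t})$. The tube is open, so $\Lambda$ is closed.

Let $\Phi_j$ be the diffeomorphism of $TM$ given by the flow of \eqref{err} from $jT$ to $(j+1)T$. Let $\Lambda_j$ be the compact set of states in $\Omega$ at $\theta=jT$ whose solutions never enter the tube. Then $\Phi_j(\Lambda_j)\subset\Lambda_{j+1}$, and $\Lambda$ is a countable union of diffeomorphic images of the $\Lambda_j$. It remains to bound $\dim\Lambda_j$.

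\emph{Step 2: singular values.} Give $TM$ the Sasaki metric. A variation with horizontal part $\xi$ and vertical part $\zeta$ has squared length $|\xi|^2+|\zeta|^2$. It satisfies
\begin{align*}
D_\theta\xi&=\nabla_\xi Z_\delta+\nabla_\xi(\chi Pr')+\zeta,\\
D_\theta\zeta&=-2\zeta+(\nabla b)(\xi,\zeta)+R(q',\xi)w,
\end{align*}
where $R$ is the curvature tensor and $\nabla b$ is the covariant differential in $(q,w)$. On $\Omega$ we have $|q'|\le C_0+1+L$. Hence all coefficients except $\nabla Z_\delta$ are bounded there, independently of $\delta$ and of the reference.

Write this linear equation in a parallel orthonormal frame, and let $\alpha_1\le\dots\le\alpha_{2n}$ be the eigenvalues of the symmetric part of its matrix. By (A2) and the min--max principle, there is a constant $C_1>0$ such that $\alpha_1\ge-C_1$ always, and $\alpha_{m+1}\ge c_0/\delta-C_1$ at expanding points.

The logarithmic growth rate of a length is at least $\alpha_1$. The logarithmic growth rate of the volume spanned by $m+1$ independent solutions is the trace of the symmetric part on their span. It is therefore at least $\alpha_1+\dots+\alpha_{m+1}$.

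Let $x\in\Lambda_j$, and let $\sigma_1\ge\dots\ge\sigma_{2n}$ be the singular values of $\mathrm d\Phi_j^{-1}$ at $\Phi_j(x)$. With $A=e^{C_1T}$, integration and (A3) give
\[
\sigma_1\le A,\qquad \sigma_{m+1}^{m+1}\le\sigma_1\cdots\sigma_{m+1}\le A^{m+1}e^{-c_0/\delta_j}.
\]
Put $c_1=c_0/(2m+2)$. For small $\delta_j$ we obtain
\begin{equation}\label{sing}
\sigma_1\le A,\qquad\sigma_{m+1}\le\eta_j:=e^{-c_1/\delta_j}.
\end{equation}

\emph{Step 3: coverings.} For fixed $\delta$, the vector field \eqref{err} and its first two derivatives in $(q,w)$ are bounded on bounded sets. The bounds are uniform in $\theta$ and in the reference, because $r\in M$ and $|r'|\le1$. Thus the second derivatives of $\Phi_j^{-1}$ near $\Omega$ are bounded in terms of $\delta_j$ alone.

By Taylor's formula there are numbers $\varepsilon(\delta)\in(0,1]$ with the following property. If $x\in\Lambda_j$ and $\varepsilon\le\varepsilon(\delta_j)$, then $\Phi_j^{-1}$ maps the ball of radius $2\varepsilon$ about $\Phi_j(x)$ into the $\eta_j\varepsilon$-neighborhood of an ellipsoid with semiaxes $2\varepsilon\sigma_i$, in normal coordinates at $x$. We take $\varepsilon(\delta)$ so small that these coordinates distort distances there by a factor at most $2$.

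By \eqref{sing}, this neighborhood lies in a box with $m$ sides of length $6A\varepsilon$ and $k$ sides of length $6\eta_j\varepsilon$. It can be covered by at most $C_2\eta_j^{-m}$ balls of radius $\eta_j\varepsilon$, where $C_2\ge1$ depends only on $n$ and $A$.

Let $N_j(\varepsilon)$ be the least number of balls of radius $\varepsilon$ which cover $\Lambda_j$. A ball of radius $\varepsilon$ which meets $\Phi_j(\Lambda_j)$ lies in a ball of radius $2\varepsilon$ centered on that set. Therefore
\begin{equation}\label{cover}
N_j(\eta_j\varepsilon)\le C_2\eta_j^{-m}N_{j+1}(\varepsilon)\qquad(\varepsilon\le\varepsilon(\delta_j)).
\end{equation}
Also $N_j(\varepsilon)\le C_3\varepsilon^{-2n}$ for $\varepsilon\le1$, since $\Lambda_j\subset\Omega$. Fix $j$, and put
\[
\varepsilon_J=\min_{i\le J}\varepsilon(\delta_i),\qquad \Sigma_J=\sum_{i=j}^{J-1}\frac{c_1}{\delta_i}.
\]
Iteration of \eqref{cover} yields
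\[
N_j(e^{-\Sigma_J}\varepsilon_J)\le C_3\,\varepsilon_J^{-2n}\,C_2^{J-j}\,e^{m\Sigma_J}.
\]
In case (i), $\varepsilon_J$ is constant, so $\dim\Lambda_j\le m+\delta(\log C_2)/c_1$.

In case (ii), choose $\delta_j\to0$ so slowly that $\log(1/\varepsilon_J)=o(J)$. This is achieved by repeating each term of a null sequence sufficiently often, and the choice does not depend on the reference. Since $\Sigma_J/J\to\infty$, we obtain $\dim\Lambda_j\le m$.
\end{proof}

\section{Optimal AGAT for an SMS}
We now construct a design of order $\kappa$. Suppose that the reference is near a point $p$. A gradient descent either produces the required expansion, or brings the configuration near a set $K$ of dimension less than $\kappa$. A second maneuver then carries $K$ close to $p$. We begin with an elementary estimate.

\begin{lemma}\label{count}
Let $C,c>0$ and $\tau_0=2+4C/c^2$. Suppose that a $C^1$ function $h:[0,\tau_0]\to[-C,C]$ satisfies $h'\le c^2/2$ everywhere, and $h'\le-c^2/2$ outside a measurable set $I$. Then $I$ has measure at least $1$.
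\end{lemma}
\begin{proof}
Integration gives $-2C\le(c^2/2)(2|I|-\tau_0)$.
\end{proof}

\begin{lemma}[Descent]\label{descent}
For each $p\in M$ there are a compact set $K\ni p$, constants $C,c>0$ and, for small $\delta>0$, smooth functions $f_\delta:M\to\R$ and Borel sets $E_\delta\subset M\setminus B(p,3)$ with the following properties.
\begin{enumerate}
\item[(i)] $K$ is a finite union of submanifolds of dimension at most $\kappa-1$. The identity of $M$ is homotopic to a map which sends a neighborhood of $K$ to $p$.
\item[(ii)] $|f_\delta|+|\mathrm df_\delta|\le C$ and $\Hess f_\delta\le C\G$. On $B(p,3)$ we have $\grad f_\delta(q)=-\log_qp$. At each point of $E_\delta$, $\Hess f_\delta\le-(c/\delta)\G$ on a $\kappa$-dimensional subspace.
\item[(iii)] For each $\varepsilon>0$ there are $\tau,\omega>0$, independent of $\delta$, such that every $C^1$ curve $q:[0,\tau]\to M$ with $|q'+\grad f_\delta|\le\omega$ either spends time at least $1$ in $E_\delta$, or satisfies $d(q(\tau),K)\le\varepsilon$.
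\end{enumerate}
\end{lemma}

\begin{proof}
Take a Morse function $f$ whose value at each critical point is the index of that point \cite[Section 4]{Mh}. Let $W=\{f\le\kappa-1/2\}$. Near a minimum, $f=|y|^2$ in a Morse chart. Up to a reflection, any two embeddings of a closed $n$-disc in $M$ differ by a diffeomorphism of $M$ \cite[Chapter 8]{H}. We may thus compose $f$ with a diffeomorphism, carrying $W$ along, and multiply $f$ by a constant, so that
\[
B(p,3)\subset W,\qquad f=d(\cdot,p)^2/2\ \text{ on }B(p,3).
\]

Let $\phi_s$ be the flow of $-\grad f$, and put $K=\bigcap_{s\ge0}\phi_s(W)$. This compact subset of the interior of $W$ is the union of the unstable manifolds of the critical points in $W$. These have dimension at most $\kappa-1$. Moreover, $W$ has the homotopy type of a CW complex of dimension at most $\kappa-1$ \cite[Section 3]{Mm}. Since $M$ is $(\kappa-1)$-connected, the inclusion $W\to M$ is homotopic to the constant $p$. The homotopy extension property gives (i).

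Each critical point $z\notin W$ has index $j\ge\kappa$. Choose Morse charts about these points, disjoint from $W$ and from each other, in which
\[
f=f(z)-|x|^2+|y|^2,\qquad(x,y)\in\R^j\times\R^{n-j}.
\]
Let $\psi_z\ge0$ be smooth, compactly supported in the chart, and equal to $1$ on an open neighborhood $U_z$ of $z$. For a small fixed $\mu>0$, define
\begin{equation}\label{crease}
f_\delta=f-\mu\sum_z\psi_z\,g_\delta,\qquad g_\delta=\sqrt{\delta^2+|x|^2},\qquad E_\delta=\bigcup_z\big(U_z\cap\{|x|\le\delta\}\big).
\end{equation}
On the supports, $g_\delta$ and $\mathrm dg_\delta$ are bounded uniformly in $\delta$. The coordinate Hessian of $g_\delta$ is positive semidefinite, and differs from the Riemannian Hessian by a uniformly bounded term. For $|x|\le\delta$, its restriction to the $x$-directions is at least $\delta^2/g_\delta^3\ge1/(3\delta)$. This proves (ii).

On $U_z\setminus E_\delta$ we have $|\partial_xf_\delta|\ge\mu|x|/g_\delta\ge\mu/\sqrt2$. Outside $W$ and the $U_z$, the norm $|\mathrm df|$ has a positive lower bound, and so does $|\mathrm df_\delta|$ if $\mu$ is small. After decreasing $c$, we have
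\[
|\grad f_\delta|\ge c\quad\text{outside }W\cup E_\delta .
\]

Consider a curve as in (iii), with $C\omega\le c^2/2$. Along it, $(f_\delta\circ q)'\le-|\grad f_\delta|^2+c^2/2$. If it avoids $W$ on $[0,\tau_0]$, Lemma \ref{count} gives the first alternative.

Otherwise the curve meets $W$ by time $\tau_0$. Near $W$ we have $f_\delta=f$, and $\partial W$ is a regular level, so for small $\omega$ the curve stays in $W$. Choose $\tau_1$ such that $\phi_{\tau_1}(W)$ is within $\varepsilon/2$ of $K$, and put $\tau=\tau_0+\tau_1$. For small $\omega$, Gronwall's inequality places $q(\tau)$ within $\varepsilon/2$ of $\phi_{\tau_1}(q(\tau_0))$. None of these choices involves $\delta$.
\end{proof}

The homotopy in Lemma \ref{descent}(i) need not be a flow on $M$, since different points may pass through the same configuration at the same time. We arrange that they do so with different velocities.

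\begin{lemma}[Transport]\label{transport}
Let $p$ and $K$ be as above, and put $Y(q)=\chi(q,p)\log_qp$. There is a smooth map $b_p(s,q,w)\in T_qM$, compactly supported in $(0,1)\times(TM\setminus\{0_p\})$, such that every solution of
\begin{equation}\label{frozen}
\frac{\mathrm dq}{\mathrm ds}=Y(q)+w,\qquad D_sw=-2w+b_p(s,q,w)
\end{equation}
with $q(0)\in K$ and $w(0)=0$ satisfies $d(q(1),p)+|w(1)|<1$.
\end{lemma}

\begin{proof}
By Lemma \ref{descent}(i) and smooth approximation, there is a smooth map $H:\R\times M\to M$ such that $H_s$ is the flow of $Y$ for $s\le1/3$, and $H_s=p$ near $K$ for $s\ge2/3$. Call a smooth map $H$ \emph{regular} if, for each $s\in[0,1]$, the lift
\[
M\to TM,\qquad x\mapsto(H_s(x),\partial_sH_s(x)),
\]
is injective on $K$ and has injective differential at every point of $K$.

\emph{Step 1: general position.} We use the jet and multijet transversality theorems \cite[Chapter II, Section 4]{GG}. They state that the smooth maps whose jets, or multijets at distinct points, are transverse to countably many given submanifolds form a residual, hence dense, set. Since $\kappa\le n$, the condition $x\in K$ has codimension at least $1$.

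In coordinates, the differential of the lift is the $2n\times n$ matrix with blocks $\partial_xH$ and $\partial_x\partial_sH$. Its entries are independent coordinates on the space of $2$-jets. The matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+1$. Together with $x\in K$, this gives codimension at least $n+2$, while $\R\times M$ has dimension $n+1$.

A failure of injectivity gives distinct points $(s,x)$ and $(\bar s,\bar x)$ with $s=\bar s$, with $x,\bar x\in K$, and with equal lifts. This condition on pairs of $1$-jets has codimension at least $1+2+2n$, while the pairs of points form a manifold of dimension $2n+2$.

In both cases transversality means avoidance. Thus $H$ has arbitrarily close regular approximations in the $C^\infty$ topology. On $1/8\le s\le1/4$, interpolate along short geodesics from $H$ to such an approximation. The resulting $H_s$ is still a diffeomorphism for $0\le s\le1/3$, so its lift is an embedding. We obtain a regular map, again called $H$, which is the flow of $Y$ for $s\le1/8$.

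\emph{Step 2: fixing $p$.} Put $y(s)=H_s(p)$. Let $\Psi_s$, with $\Psi_0=\mathrm{id}$, be the flow of the time-dependent field $q\mapsto\chi(q,y(s))P\,\partial_sy(s)$. Then $\Psi_s(p)=y(s)$, and $\Psi_s=\mathrm{id}$ for $s\le1/8$. Replace $H_s$ by $\Psi_s^{-1}\circ H_s$. This composes each lift with a diffeomorphism of $TM$, so regularity is preserved, and now $H_s(p)=p$. Define
\[
\Gamma_s(x)=\big(H_s(x),\ \partial_sH_s(x)-Y(H_s(x))\big).
\]
Then $\Gamma_0(x)=(x,0)$ and $\Gamma_s(p)=0_p$.

If this step is applied to the unperturbed homotopy, then for $s\ge2/3$ the map $\Psi_s$ is independent of $s$ and fixes $p$, so $\Gamma_1(K)=\{0_p\}$. By continuity, a sufficiently small perturbation in Step 1 gives
\[
\Gamma_1(K)\subset\{d(q,p)+|w|<1/2\}.
\]

\emph{Step 3: the feedback.} The map $(s,x)\mapsto(s,\Gamma_s(x))$ is injective on the compact set $[0,1]\times K$ and is an immersion at its points. It therefore embeds a neighborhood of that set in $\R\times TM$. On the image, define $\tilde b=D_sw+2w$, computed along the curves $s\mapsto\Gamma_s(x)$. A partition of unity gives a smooth compactly supported map $\tilde b(s,q,w)\in T_qM$ with these values on the image of $[0,1]\times K$.

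For $x\in K$, the curves $\Gamma_s(x)$ solve \eqref{frozen} with $\tilde b$ in place of $b_p$. Taking $x=p$ shows that $\tilde b(s,0_p)=0$ for $s\in[0,1]$.

Multiply $\tilde b$ by cutoffs which vanish near $0_p$ and near $\R\setminus(0,1)$, and which equal $1$ outside the $\varepsilon$-neighborhoods of these sets. The result $b_p$ satisfies
\[
\int_0^1\sup_{TM}|b_p-\tilde b|\,\mathrm ds=O(\varepsilon).
\]
By Gronwall's inequality, the endpoints of the solutions from $K\times\{0\}$ change by $O(\varepsilon)$. A small $\varepsilon$ proves the lemma.
\end{proof}

\begin{theorem}[Optimal AGAT]\label{main}
Consider the fully actuated SMS \eqref{sms} on a closed connected Riemannian $n$-manifold.
\begin{enumerate}
\item[(a)] For any reference, and any locally Lipschitz feedback which makes it uniformly stable, $\Lambda$ has positive $(2n-\kappa)$-dimensional Hausdorff measure. In particular, $\dim\Lambda\ge2n-\kappa$.
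\item[(b)] There is one smooth feedback of the form \eqref{clock}--\eqref{law} which, for every smooth reference of bounded velocity, tracks exponentially off $\Lambda$ and has
\[
\dim\Lambda=2n-\kappa .
\]
\item[(c)] For each $\varepsilon>0$ there is a smooth feedback of this form, periodic in $\theta$, which for every such reference tracks exponentially off $\Lambda$ and has $\dim\Lambda\le2n-\kappa+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Choose a smooth map $g:S^\kappa\to M$ which is not null-homotopic, and regard it as a map into the zero section. Choose compactly supported vector fields $V_1,\dots,V_l$ on $TM$ which span its tangent space along the zero section. For $a$ in a small open ball $U\subset\R^l$ about $0$, let $\Gamma(y,a)$ be the image of $g(y)$ under the time-one flow of $\sum a_iV_i$. Then $\Gamma:S^\kappa\times U\to TM$ is a submersion.

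Suppose that $\Lambda$ has zero $(2n-\kappa)$-dimensional measure. Locally, $\Gamma^{-1}(\Lambda)$ is the product of a subset of $\Lambda$ and a cube of dimension $l+\kappa-2n$. It therefore has zero $l$-dimensional measure, and so does its projection to $U$. Hence some sphere $\Gamma(\cdot,a)$ misses $\Lambda$.

Take $\eta$ from the definition of uniform stability with $\varepsilon=1$. Each solution starting on this sphere has $\E<\eta$ at some time. Nearby solutions have $\E<\eta$ at the same time, and therefore $\E<1$ afterwards. By compactness, there is a single time $t$ at which all solutions from the sphere have $q(t)\in B(r(t),1)$. The projected flow thus deforms a map homotopic to $g$ into a contractible ball, a contradiction.

\emph{Parts (b) and (c).} By (a) and Lemma \ref{dimlemma}, it suffices to construct a design of order $\kappa$ with $Z_\delta$ independent of $\delta$ near $\theta=0$. All constants chosen below are independent of $\delta$.

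\emph{Step 1: local choices.} For each $p$, take $K_p$, $f_{\delta,p}$, $E_{\delta,p}$ and $b_p$ from Lemmas \ref{descent} and \ref{transport}. By continuous dependence and compactness of $K_p$, there is $\varepsilon_p\in(0,1)$ with the following property. Suppose that $d(r,p)\le\varepsilon_p$ and $|r'|\le\varepsilon_p$ on $[0,1]$. Then the solutions of \eqref{err} with $Z=\chi\log_qr$ and $b=b_p$ satisfy
\begin{equation}\label{robust}
d(q(0),K_p)\le2\varepsilon_p,\quad|w(0)|\le\varepsilon_p\quad\Longrightarrow\quad\ell(1)<1 .
\end{equation}
Let $\tau_p,\omega_p$ be given by Lemma \ref{descent}(iii) for $\varepsilon_p$. Choose $a_p\in(0,\varepsilon_p)$ so small that $b_p=0$ where $d(q,p)+|w|\le2a_p$, and that
\begin{equation}\label{pert}
|\chi(\log_qr-\log_qp)+\chi Pr'+w|\le\omega_p\quad\text{if }\ d(r,p),\,|r'|,\,|w|\le a_p .
\end{equation}
For such $r$, the support of $\chi(\cdot,r)$ lies in $B(p,3)$.

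\emph{Step 2: assembly.} Cover $M$ by finitely many balls $B(p_i,a_{p_i}/3)$, $1\le i\le N$, and abbreviate the subscript $p_i$ to $i$. Let $\beta_i:M\to[0,1]$ be smooth, equal to $1$ on $B(p_i,2a_i/3)$, and supported in $B(p_i,a_i)$. Put
\[
\rho=\min_ia_i,\qquad L=1+\max_i\sup|b_i|,\qquad V=3+L+\sup_{i,\delta,q}|\grad f_{\delta,i}(q)| .
\]
Choose $T_0>0$ with $Le^{-T_0}<\rho$.

One period consists of three consecutive intervals for each $i=1,\dots,N$: a \emph{rest} of length $T_0$, a \emph{descent} of length $\tau_i+1$, and a \emph{transport} $[\theta_i,\theta_i+1]$. The period ends with one more rest of length $T_0$. Let $T$ be its total length, and put $\nu=\rho/(3T)$.

Let $\gamma_i(\theta)\in[0,1]$ be smooth, supported in the $i$th descent, and equal to $1$ on the interval $I_i$ of length $\tau_i$ which ends at $\theta_i-\varepsilon_i/V$. On $[0,T]$ define
\begin{equation}\label{assembly}
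\begin{aligned}
Z_\delta&=\chi\log_qr-(1-\chi)\sum_{i=1}^N\gamma_i(\theta)\beta_i(r)\grad f_{\delta,i}(q),\\
b&=\sum_{i=1}^N\beta_i(r)\,b_i(\theta-\theta_i,q,w),
\end{aligned}
\end{equation}
and extend periodically. During a rest, $Z_\delta=\chi\log_qr$ and $b=0$. So the extension is smooth, and is independent of $\delta$ near $\theta=0$.

\emph{Step 3: verification.} If $\ell<\rho$ and $\beta_i(r)\ne0$, then $d(q,p_i)+|w|<2a_i$, so $b_i=0$. The other parts of (A1) are immediate.

The only terms of $\nabla Z_\delta$ which are not uniformly bounded are the $-\Hess f_{\delta,i}$, and their coefficients lie in $[0,1]$. Thus Lemma \ref{descent}(ii) gives (A2).

For (A3), let $c_0$ be the least of the constants $c$ belonging to the points $p_i$. Suppose that $|r'|\le\nu$ and $|w(0)|\le L$. Then $|w|\le L$ and $|q'|\le V$ on $[0,T]$. Choose $i$ with $r(0)\in B(p_i,a_i/3)$. Since $\nu T\le a_i/3$, we have $\beta_i(r)=1$ throughout the period.

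From the end of the $i$th rest until $\theta_i$, we have $|w|\le Le^{-2T_0}<a_i$. On $I_i$, Lemma \ref{descent}(ii) shows that $q'+\grad f_{\delta,i}$ is the vector estimated in \eqref{pert}. Hence Lemma \ref{descent}(iii) applies on $I_i$.

In its first alternative, the solution spends time at least $1$ in $E_{\delta,i}$. Near this set $\chi(\cdot,r)=0$ and $Z_\delta=-\grad f_{\delta,i}$, so the solution is expanding at those times.

In its second alternative, $q$ is within $\varepsilon_i$ of $K_i$ at the end of $I_i$, and so within $2\varepsilon_i$ at $\theta_i$. By \eqref{robust}, $\ell(\theta_i+1)<1$. By \eqref{local}, the following rest brings $\ell$ below $e^{-T_0}<\rho$. The tube is invariant, so $\ell(T)<\rho$. This proves (A3).
\end{proof}

\textit{Remark 1:} The feedbacks use only the clock, the state, and the present position, velocity and acceleration of the reference. They do not depend on a bound for the reference velocity, and the reference acceleration may be unbounded. In the tube they coincide with one fixed local law. In (b), the gains outside the tube are unbounded as $t\to\infty$, because $\delta_j\to0$. No bound on the input is claimed.

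\textit{Remark 2:} The proof also bounds the set of slow transients. Estimate \eqref{sing} used only that the solution starts in $\Omega$ and is outside the tube at the end of the period. For fixed $\delta$, the change of variables formula therefore shows that the initial errors in $\Omega$ which are outside the tube after $J$ periods have volume at most
\[
\mathrm{vol}(\Omega)\big(A^{2n-\kappa}e^{-\kappa c_1/\delta}\big)^J .
\]

\section{AGAT by time-invariant feedback}
The control in \cite{NB} has no clock. To obtain a law of that kind, we replace the composition of a navigation function with an error map by a family of functions on $M\times M$. The subscript $1$ denotes differentiation in the first variable.

\subsection{Navigation families}
\begin{definition}
A \emph{navigation family of order $k$} is a family of smooth functions $F_\delta:M\times M\to\R$, defined for small $\delta>0$, such that for some $C,c>0$ independent of $\delta$:
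\begin{enumerate}
\item[(N1)] $F_\delta-d^2/2$ is constant on $\{d\le1\}$.
\item[(N2)] $|F_\delta|+|\mathrm dF_\delta|\le C$ and $\Hess_1F_\delta\le C\G$.
\item[(N3)] At each point with $d\ge1/2$, either $|\grad_1F_\delta|\ge c$, or $\Hess_1F_\delta\le-(c/\delta)\G$ on a $k$-dimensional subspace.
\end{enumerate}
\end{definition}

\begin{lemma}\label{family}
Every closed connected Riemannian manifold, scaled as in Section II, has a navigation family of order $1$.
\end{lemma}

\begin{proof}
Choose a smooth nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(s)=s^2/2$ for $s\le4$ and $\varphi(s)=\diam M+8$ for $s\ge5$. Then $h=\varphi\circ d$ is smooth on $M\times M$. The function $g(s)=\varphi(s)+1/2-s$ equals $(s-1)^2/2$ on $[0,4]$, and is at least $7/2$ on $[4,\diam M]$. For $y,z\in M$, define the smooth functions
\[
S_0(q,r)=h(q,r)-2,\qquad S_{yz}(q,r)=h(q,y)+d(y,z)+h(z,r)+1 .
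\]
The triangle inequality gives
\begin{equation}\label{tri}
S_{yz}(q,r)\ge d(q,r)+g(d(q,y)).
\end{equation}
If $d(q,r)\ge2$, take $y$ and $z$ on a minimizing geodesic, at distance $1$ from $q$ and from $r$ respectively. Then $S_{yz}(q,r)=d(q,r)$. By uniform continuity, we may restrict $y,z$ to a finite subset of $M$ and still have $\min S_{yz}\le d+1/16$ on $\{d\ge2\}$. Let $\{S_i\}$ be the resulting finite family together with $S_0$.

Call $S_i$ \emph{active} at $(q,r)$ if $S_i<\min_jS_j+1/16$ there. We claim that, on $\{d\ge1/2\}$, every active function has $|\grad_1S_i|\ge1/2$.

If $d\le2$, then $S_0\le d-2\le S_{yz}-2$. Only $S_0$ is active, and its gradient has norm $d$. If $d\ge2$, an active function is less than $d+1/16+1/16=d+1/8$. For $S_{yz}$, \eqref{tri} then gives $|d(q,y)-1|<1/2$, and the gradient has norm $d(q,y)>1/2$. For $S_0=g(d)+d-5/2$ we get $g(d)<7/2$, so $d<4$, and the gradient has norm $d\ge2$. This proves the claim.

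Now put
\[
\widetilde F_\delta=-\delta\log\sum_ie^{-S_i/\delta},\qquad m_i=\frac{e^{-S_i/\delta}}{\sum_je^{-S_j/\delta}} .
\]
Differentiation gives $\mathrm d\widetilde F_\delta=\sum_im_i\,\mathrm dS_i$ and
\[
\Hess_1\widetilde F_\delta=\sum_im_i\Hess_1S_i-\frac1\delta Q,\qquad
Q=\sum_im_i\,(\mathrm d_1S_i-\mathrm d_1\widetilde F_\delta)^{\otimes2}\ge0 .
\]
Thus $\widetilde F_\delta$ satisfies (N2).

Each inactive function has weight $m_i\le e^{-1/(16\delta)}$. For small $\delta$, the active functions therefore have total weight at least $4/5$. On $\{d\ge1/2\}$ this gives
\[
|\grad_1\widetilde F_\delta|^2+\operatorname{tr}Q=\sum_im_i|\grad_1S_i|^2\ge\frac15 .
\]
So either $|\grad_1\widetilde F_\delta|^2\ge1/10$, or $Q$ has an eigenvalue at least $1/(10n)$. Hence (N3) holds with $k=1$.

Finally, on $\{d\le2\}$ every other $S_i$ exceeds $S_0$ by at least $2$, so $\widetilde F_\delta-S_0\to0$ there in $C^2$. The family $F_\delta=\widetilde F_\delta-\chi(\widetilde F_\delta-S_0)$ satisfies (N1), and retains (N2) and (N3) with adjusted constants.
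\end{proof}

\subsection{The time-invariant law}
\begin{theorem}[Time-invariant AGAT]\label{static}
Let $F_\delta$ be a navigation family of order $k$ on the closed connected manifold $M$. There are $\nu,C'>0$ such that, for all small $\delta$, the feedback \eqref{law} with
\[
Z=-\grad_1F_\delta(q,r),\qquad b=0
\]
tracks every smooth reference of bounded velocity exponentially off $\Lambda$, and $\dim\Lambda\le2n-k+C'\delta$. This feedback is a smooth function of $(q,\dot q,r,\dot r,D_t\dot r)$ alone.

In particular, for every such $M$ and every $\varepsilon>0$, a smooth time-invariant feedback achieves $\dim\Lambda\le2n-1+\varepsilon$ for all these references. If $M$ is not simply connected, the number $2n-1$ cannot be lowered.
\end{theorem}

\begin{proof}
Take $\rho=1$, $T=2+4C/c^2$ and $\nu=L=\min\{1/2,\,c^2/(6C)\}$. Conditions (A1) and (A2) follow from (N1) and (N2).

Suppose that $|w(0)|\le L$ and $\ell(T)\ge1$. By invariance of the tube, $\ell\ge1$ on $[0,T]$, so $d(q,r)\ge1/2$ there. By \eqref{err},
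\[
F_\delta(q,r)'\le-|\grad_1F_\delta|^2+C(L+2\nu)\le-|\grad_1F_\delta|^2+c^2/2 .
\]
By (N3) and Lemma \ref{count}, the solution is expanding, with $c_0=c$, on a set of measure at least $1$. Thus (A3) holds, and Lemma \ref{dimlemma}(i) applies. The remaining assertions follow from Lemma \ref{family} and Theorem \ref{main}(a).
\end{proof}

\textit{Remark 3:} We do not know whether time-invariant feedback can achieve $2n-\kappa+\varepsilon$ for all references on every simply connected closed manifold. We also do not know whether $\varepsilon$ can be removed from Theorem \ref{main}(c) or Theorem \ref{static} in general.

\section{Examples}
\subsection{AGAT on spheres}
Let $M=S^n$ be a round sphere of diameter $\Delta>6$, so that $\kappa=n$. Put $s=\Delta-d(q,r)$, the distance from $q$ to the antipode of $r$. Choose a smooth function $g$ on $[0,\Delta]$ with positive derivative on $(0,\Delta)$, such that $g(d)=d^2/2$ for $d\le1$ and $g(d)=g(\Delta)-s^2$ for small $s$. Let $\psi\ge0$ be a cutoff supported in the latter range and equal to $1$ near $s=0$. For small fixed $\mu>0$, put
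\[
F_\delta(q,r)=g(d(q,r))-\mu\,\psi(s)\sqrt{\delta^2+s^2}.
\]
For fixed $r$ this is construction \eqref{crease}, applied to a function with only two critical points. The estimates in the proof of Lemma \ref{descent} hold uniformly in $r$ by symmetry, and $F_\delta(q,r)=F_\delta(r,q)$. Hence $F_\delta$ is a navigation family of order $n$, and Theorems \ref{main}(a) and \ref{static} give
\[
n\le\dim\Lambda\le n+C'\delta
\]
with time-invariant feedback. For the spherical pendulum of \cite{NB}, the least possible dimension is $2$, in a state space of dimension $4$.

\subsection{AGAT without a transitive symmetry}
A closed orientable surface of genus at least two carries no homogeneous Riemannian metric, so it is not covered by \cite{MBD,WK}. Here $\kappa=1$. The least dimension of the exceptional set is $3$, and the time-invariant law of Theorem \ref{static} comes arbitrarily close to it.

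A simply connected closed $4$-manifold with $H_2(M;\mathbb Z)\ne0$ has $\kappa=2$. The least dimension is $6$, whether or not $M$ has a Morse function without critical points of index one. On any smooth homotopy $n$-sphere the least dimension is $n$, whatever the smooth structure and the metric.

\end{document}
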